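# Minimax Uniform Rates for Covariance Estimation in Multi-level Log-Gaussian Cox Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study event times recorded for $n$ accounts on $m$ days, under a log-Gaussian Cox model with latent account, day and account-day processes. For Hölder smooth covariance functions, we construct new estimators at all three levels and prove matching upper and lower bounds in the supremum norm, logarithmic factors included. The baseline intensity need only be bounded above and away from zero, and no relation between $n$ and $m$ is imposed. The day-level result assumes a summability condition on covariances between days that allows some long memory. The account-day result assumes a small amount of smoothness at the other two levels, for which one Lipschitz covariance suffices. Under these conditions, each covariance can be estimated at the same rate as if the other two latent processes were absent. In particular, an account-day covariance of smoothness $\nu$ has minimax rate $\{\log(nm)/(nm)\}^{\nu/(2\nu+2)}$, even if only two days are observed. For Lipschitz covariances, short-range dependent days and $n\asymp m$, the bound $n^{-1/6}$ of Xu et al. (2020) improves to $n^{-1/2}$ at the account and day levels and to $n^{-1/2}(\log n)^{1/4}$ at the account-day level.

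**Keywords:** Crossed Random Effects, Log-Gaussian Cox Process, Minimax Rate, Multi-level Analysis, Uniform Convergence

## 1. Introduction

Trading and social media platforms record when each user acts on each day. The result is an array of point patterns in which a row shares the habits of one user and a column shares the conditions of one day. Motivated by stock transactions from 157,203 accounts over 672 days, Xu et al. (2020) modeled the log-intensity in each cell as a baseline plus three Gaussian processes: $X_i$ for the account, $Y_j$ for the day and $Z_{ij}$ for the pair. Their principal component analysis rests on estimates of the three covariance functions $R_X$, $R_Y$ and $R_Z$.

Theorem 1 of that paper bounds the uniform errors of kernel estimators by
$$
O_p(n^{-1/2}h_x^{-2}),\qquad O_p(m^{-1/2}h_y^{-2}),\qquad O_p\{(n^{-1/2}+m^{-1/2})h_z^{-2}\},
$$
for bandwidths such that $nh_x^6$, $mh_y^6$ and $(n+m)h_z^6$ stay bounded. These bounds are at best of orders $n^{-1/6}$, $m^{-1/6}$ and $\min(n,m)^{-1/6}$. The last tends to zero only if $\max(n,m)=o\{\min(n,m)^{3/2}\}$.

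We determine the optimal rates under weaker conditions. Suppose that the covariances are Hölder smooth and the baseline is bounded above and away from zero.

1. The rate for $R_X$ improves with the number of days until it reaches $n^{-1/2}$, with no logarithmic loss. It holds under arbitrary correlation between days.
2. The analogous rate holds for $R_Y$ when covariances between days are summable to some power $q<2$, in an average sense. No power $q>2$ is sufficient.
3. The effective sample size for $R_Z$ is $nm$, provided that the smoothness indices satisfy $\nu_X+\nu_Y>\nu_Z/(\nu_Z+1)$. The rate contains neither $n^{-1/2}$ nor $m^{-1/2}$ and can be faster than both.

Each rate depends only on the smoothness of the covariance being estimated. This is hardest to achieve for $R_Z$, because the paths of $X_i$ and $Y_j$ can be rough and cannot be recovered at the required accuracy. We use an estimating equation in which their contribution is a sum of products of $2\times2$ determinants. This makes the bias of fourth order in the local oscillations of the paths.

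### 1.1 Literature review

The closest work is Xu et al. (2020), from which we take the model and the idea of identifying covariances through ratios of second-order intensities. Yin et al. (2021) extend the model to the clustering of accounts. For independent replicates, Zhang et al. (2026) study covariate-dependent ratio estimators, whose uniform bounds also carry a factor $h^{-2}$. Picard et al. (2024) obtain parametric rates for principal components of the point processes themselves, a different target from the covariance of the log-intensity. We know of no earlier minimax result for the crossed Cox model.

For single-level functional data, Li and Hsing (2010) and Zhang and Wang (2016) give uniform upper bounds whose three variance terms resemble those in (5) below, with a logarithm on the parametric term. Berger and Holzmann (2024) obtain minimax uniform rates for synchronous designs, including a root-$n$ rate free of logarithms. Yan and Yao (2026) treat random designs under Hilbert–Schmidt loss. These results concern independent curves, so they do not involve the removal of crossed multiplicative effects.

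Several of our tools have precedents. Hessellund et al. (2022) cancel an unspecified baseline from second-order estimating equations. Jochmans (2017) removes scalar two-way multiplicative effects by differencing products over pairs of rows and columns. The use of two independent undersmoothed pilots is the double cross-fitting of Newey and Robins (2018). Kennedy et al. (2024) combine local polynomials with a product bias to estimate a smooth target in the presence of rough nuisance functions. Our treatment of dependent days uses the gain from Hermite rank two that is familiar from Breuer and Major (1983).

### 1.2 Organization of the paper

The model and estimators are defined in Section 2. Section 3 states and discusses the upper and lower bounds. Appendices A–C contain the proofs.

## 2. Estimation for Multi-level log-Gaussian Cox Processes

### 2.1 Model formulation

Let $n,m\ge2$ and rescale a day to $[0,1]$. Given the latent processes, the point processes $N_{ij}$, $i\le n$, $j\le m$, are independent and Poisson with intensities
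$$
\lambda_{ij}(t)=\lambda_0(t)\exp\{X_i(t)+Y_j(t)+Z_{ij}(t)\}. \tag{1}
$$
The families $(X_i)$, $(Y_j)$ and $(Z_{ij})$ are centered, jointly Gaussian and independent of one another. The $X_i$ are i.i.d. with covariance $R_X$, and the $Z_{ij}$ are i.i.d. with covariance $R_Z$. Each $Y_j$ has covariance $R_Y$, and different days may be correlated.

Put $a_i(t)=\exp\{X_i(t)-R_X(t,t)/2\}$, and define $b_j$ and $z_{ij}$ in the same way from $Y_j$ and $Z_{ij}$. Then $\lambda_{ij}=\rho a_ib_jz_{ij}$, where $\rho=\mathbb E\lambda_{ij}$. For $W\in\{X,Y,Z\}$ let $g_W=\exp R_W$, so that, for example, $\mathbb E\{z_{ij}(s)z_{ij}(t)\}=g_Z(s,t)$.

We regard $N_{ij}$ as a counting measure and write $N_{ij}(f)=\int f\,dN_{ij}$. The counting measure of ordered pairs of distinct points of $N_{ij}$ is $N_{ij}^{[2]}$. The symbol $\otimes$ denotes the tensor product of functions or measures.

### 2.2 Covariance estimation at the account and day levels

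At each level we construct measures $U_W$ and $V_W$ on $[0,1]^2$ such that $dU_W$ is close to $g_W\,dV_W$ on average, and we fit this relation by piecewise polynomials.

Fix a degree $d\ge0$ and a dyadic bandwidth $h\in\{2^{-1},2^{-2},\dots\}$. Partition $[0,1]$ into intervals $I$ of length $h$, and let
$$
f_{I,k}(t)=\{(t-\inf I)/h\}^k\,1_I(t).
$$
For a square $S=I\times I'$, let $\Phi_S$ be the vector with entries $f_{I,k}\otimes f_{I',l}$, $0\le k,l\le d$. On $S$, define
$$
\widehat R_{W,h}=\log\left\{\Phi_S^T\left(\int\Phi_S\Phi_S^T\,dV_W\right)^{-1}\int\Phi_S\,dU_W\right\}. \tag{2}
$$
The estimator is set to zero wherever this expression is undefined.

For the first two levels we use the same pairs of events as Xu et al. (2020):
$$
U_X=\frac{\sum_i\sum_{j\ne k}N_{ij}\otimes N_{ik}}{nm(m-1)},\qquad
U_Y=\frac{\sum_j\sum_{i\ne i'}N_{ij}\otimes N_{i'j}}{mn(n-1)},
$$
$$
V_X=V_Y=\frac{\sum_{i\ne i'}\sum_{j\ne k}N_{ij}\otimes N_{i'k}}{n(n-1)m(m-1)}.
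$$
In (2) only $g_W$ is approximated by a polynomial. The factor common to $U_W$ and $V_W$ acts as a weight and needs no smoothness.

### 2.3 Covariance estimation at the account-day level

Suppose that $n\ge m$; otherwise interchange accounts and days. For $n\ge3$, choose disjoint sets $\mathcal I_0,\mathcal I_1,\mathcal I_2$ of $n_0=\lfloor n/3\rfloor$ accounts each. Let $\delta$ be the power of two with $\log^2n\le n\delta<2\log^2n$, and let $J(t)$ be the dyadic interval of length $\delta$ containing $t$. Form two histograms for each day:
$$
\widehat\pi^{(l)}_j(t)=\frac1{n_0\delta}\sum_{i\in\mathcal I_l}N_{ij}\{J(t)\},\qquad l=1,2.
$$
The estimator $\widehat R_{Z,h}$ is (2) with
$$
U_Z(ds,dt)=\frac1{n_0m(m-1)}\sum_{i\in\mathcal I_0}\sum_{j\ne k}\widehat\pi_k^{(1)}(s)\,\widehat\pi_k^{(2)}(t)\,N_{ij}^{[2]}(ds,dt), \tag{3}
$$
$$
V_Z(ds,dt)=\frac1{n_0m(m-1)}\sum_{i\in\mathcal I_0}\sum_{j\ne k}\widehat\pi_k^{(1)}(s)\,\widehat\pi_j^{(2)}(t)\,N_{ij}(ds)N_{ik}(dt). \tag{4}
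$$
To see the purpose of the weights, suppose that $\widehat\pi_j^{(l)}$ were $b_j$ times a function not depending on $j$. Given $X$ and $Y$, each summand of (3) would then have exactly $g_Z$ times the mean of the matching summand of (4). The account and day effects would cancel without any averaging over their distributions.

### 2.4 Bandwidth selection

Let $n_W$ be the number of copies of $W$, and let $m_W$ be the number of cells sharing one copy:
$$
(n_X,m_X)=(n,m),\qquad(n_Y,m_Y)=(m,n),\qquad(n_Z,m_Z)=(nm,1).
$$
The stochastic error will be measured by
$$
s_W(h)=\frac1{\sqrt{n_W}}+\sqrt{\frac{\log n_W}{n_Wm_Wh}}+\sqrt{\frac{\log n_W}{n_Wm_W^2h^2}}. \tag{5}
$$
For a small fixed $\tau>0$, let $\mathcal B_W$ be the set of dyadic $h$ such that
$$
n_W^{-1/\tau}\le h\le n_W^{-\tau},\qquad n_Wm_W^2h^2\ge n_W^\tau.
$$
We select the bandwidth by the method of Lepskii (1990). Given a threshold $\ell$, let $\widehat h_W$ be the largest $h\in\mathcal B_W$ for which
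$$
\|\widehat R_{W,h}-\widehat R_{W,h'}\|_\infty\le\ell\,s_W(h')\quad\text{for all }h'\in\mathcal B_W\text{ with }h'\le h. \tag{6}
$$

## 3. Asymptotic Properties

### 3.1 Uniform convergence of covariance function estimators

For $\nu>0$, put $k=\lceil\nu\rceil-1$. Let $\mathcal H(\nu,L)$ consist of the functions on $[0,1]^2$ whose partial derivatives of orders $0,\dots,k$ are bounded by $L$, and whose derivatives of order $k$ are $(\nu-k)$-Hölder with constant $L$. Fix $L\ge1$. We use the following conditions.

**[A1]** The function $\lambda_0$ is measurable and $L^{-1}\le\lambda_0\le L$.

**[A2]** For some $\nu_X,\nu_Y,\nu_Z>0$, we have $R_W\in\mathcal H(\nu_W,L)$ for $W=X,Y,Z$.

**[A3]** (Needed only for $R_Y$.) For some $q\in[1,2)$,
$$
\sup_{s,t}\frac1m\sum_{j,k=1}^m|\mathrm{Cov}\{Y_j(s),Y_k(t)\}|^q\le L.
$$

**[A4]** (Needed only for $R_Z$.) $\nu_X+\nu_Y>\nu_Z/(\nu_Z+1)$.

Condition A3 allows covariances that decay like $|j-k|^{-\theta}$ for any $\theta>1/2$. Condition A4 holds whenever the three indices are equal. It also holds for every $\nu_Z$ as soon as $\nu_X+\nu_Y\ge1$.

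**Remark 1** In model (1) with fixed $\lambda_0,R_X,R_Y,R_Z$, the assumptions of Theorem 1 of Xu et al. (2020) imply A1–A4 with $\nu_X=\nu_Y=\nu_Z=q=1$. Their condition C2 is A3 with $q=1$. Their condition C1 makes the logarithms of the second-order intensities,
$$
\log\{\rho(s)\rho(t)\}+1_{\{i=i'\}}R_X(s,t)+\mathrm{Cov}\{Y_j(s),Y_k(t)\}+1_{\{i=i',\,j=k\}}R_Z(s,t),
$$
uniformly bounded and Lipschitz. Since the latent variances are bounded, A1 follows. Taking differences shows that $R_X$, $R_Z$ and $R_Y-\mathrm{Cov}\{Y_j(\cdot),Y_k(\cdot)\}$ are uniformly Lipschitz. Averaging the last function over $j,k$ and letting $m\to\infty$ shows that $R_Y$ is Lipschitz too.

Define
$$
r_W=\frac1{\sqrt{n_W}}+\left(\frac{\log n_W}{n_Wm_W}\right)^{\frac{\nu_W}{2\nu_W+1}}+\left(\frac{\log n_W}{n_Wm_W^2}\right)^{\frac{\nu_W}{2\nu_W+2}}. \tag{7}
$$

**Theorem 1** *Let $W\in\{X,Y,Z\}$. Assume A1–A2, together with A3 if $W=Y$ and A4 if $W=Z$. Let $d\ge\nu_W-1$ and $0<\tau<\min(\nu_W,1/2)/(\nu_W+1)$. Then, as $n_W\to\infty$,*
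$$
\max_{h\in\mathcal B_W}\frac{\|\widehat R_{W,h}-R_W\|_\infty}{h^{\nu_W}+s_W(h)}=O_p(1). \tag{8}
$$
*For a dyadic bandwidth $h_W\asymp r_W^{1/\nu_W}$ the error is $O_p(r_W)$, that is,*
$$
\begin{aligned}
\|\widehat R_{X,h_X}-R_X\|_\infty&=O_p\left\{\frac1{\sqrt n}+\Big(\frac{\log n}{nm}\Big)^{\frac{\nu_X}{2\nu_X+1}}+\Big(\frac{\log n}{nm^2}\Big)^{\frac{\nu_X}{2\nu_X+2}}\right\},\\
\|\widehat R_{Y,h_Y}-R_Y\|_\infty&=O_p\left\{\frac1{\sqrt m}+\Big(\frac{\log m}{nm}\Big)^{\frac{\nu_Y}{2\nu_Y+1}}+\Big(\frac{\log m}{mn^2}\Big)^{\frac{\nu_Y}{2\nu_Y+2}}\right\},\\
\|\widehat R_{Z,h_Z}-R_Z\|_\infty&=O_p\left\{\Big(\frac{\log(nm)}{nm}\Big)^{\frac{\nu_Z}{2\nu_Z+2}}\right\}.
\end{aligned}
$$
*The bounds are uniform over $n,m\ge2$ and over all models satisfying the conditions with the given constants.*

Appendix B contains the proof.

The account level has three regimes. The last term of $r_X$ determines its order when $m\le(n/\log n)^{1/(2\nu_X)}$. The first does so when $m\ge n^{1/(2\nu_X)}\log n$, and the middle term does so in between. The day level behaves symmetrically.

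At the account-day level only the product $nm$ matters, so one of the two dimensions may stay fixed. The table compares the bounds for $n\asymp m$ under the assumptions of Xu et al. (2020).

| Target | Best bound in Xu et al. (2020) | Theorem 1 |
|---|---|---|
| $R_X$ and $R_Y$ | $n^{-1/6}$ | $n^{-1/2}$ |
| $R_Z$ | $n^{-1/6}$ | $n^{-1/2}(\log n)^{1/4}$ |
| $R_Z$, if also $\nu_Z=2$ | $n^{-1/6}$ | $n^{-2/3}(\log n)^{1/3}$ |

Because (8) holds for all bandwidths at once, the smoothness need not be known exactly.

**Corollary 1** *Under the conditions of Theorem 1, let $\ell\to\infty$ arbitrarily slowly in (6). Then $\|\widehat R_{W,\widehat h_W}-R_W\|_\infty=O_p(\ell\,r_W)$.*

The rates pass to the principal components by a standard perturbation argument; see Yao et al. (2005) and Holzmann and Wilk (2026). Let $(\eta_k,\phi_k)$ be the eigenpairs of $R_W$ in decreasing order. Let $(\widehat\eta_k,\widehat\phi_k)$ be those of the symmetrization of $\widehat R_{W,h_W}$.

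**Corollary 2** *Under the conditions of Theorem 1, let $R_W$ and $k$ be fixed with $\eta_k>0$. Then $|\widehat\eta_k-\eta_k|=O_p(r_W)$. If $\eta_k$ is simple, then $\|\widehat\phi_k-\phi_k\|_\infty=O_p(r_W)$ for a suitable choice of sign.*

### 3.2 Minimax lower bounds

Let $\mathcal P_W^0$ be the set of models in which $\lambda_0\equiv1$, the copies of $W$ are independent, $R_W\in\mathcal H(\nu_W,1)$, and the other two latent processes are zero. All these models satisfy A1–A3.

**Theorem 2** *For $W\in\{X,Y,Z\}$ and $\nu_W>0$, there is a constant $c>0$, depending only on $\nu_W$, such that for all $n,m\ge2$ with $n_W$ sufficiently large,*
$$
\inf_{\widetilde R}\ \sup_{P\in\mathcal P_W^0}P\big(\|\widetilde R-R_W\|_\infty\ge c\,r_W\big)\ge c.
$$
*The infimum is over all estimators. Moreover, over the models satisfying A1, A2 and the inequality in A3 with a given $q>2$, the same lower bound holds for $R_Y$ with $m^{-1/q}$ in place of $r_Y$.*

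Appendix C contains the proof.

Thus the covariance rates in Theorem 1 are minimax, and knowing that the other two levels vanish would not improve them. The last assertion shows that A3 cannot be relaxed to any $q>2$.

Some questions remain open. We do not treat the boundary value $q=2$, and we do not determine the rate for $R_Z$ when A4 fails. Both cases lie outside the assumptions of Xu et al. (2020). We also do not claim that the rates in Corollary 2 are optimal for eigenvalues or eigenfunctions.

## Appendix A: Technical Lemmas

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $m$, $h$ or the particular model. For a random quantity, $\|\cdot\|_k$ is its $L^k$ norm, with the Euclidean or Frobenius norm taken inside. All claims are for sufficiently large $n_W$.

### A.1 Envelopes

We use Kolmogorov's continuity theorem in the following form. If a field $F$ on $[0,1]^2$ satisfies $\|F(x)\|_k\le1$ and $\|F(x)-F(y)\|_k\le|x-y|^\theta$, then its continuous version satisfies $\mathbb E\|F\|_{C^\kappa}\le C$ for $0<\kappa<\theta-2/k$. Here $\|\cdot\|_{C^\kappa}$ is the supremum norm plus the Hölder seminorm.

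Fix $0<\kappa_W<\min(\nu_W,1)/2$. When A4 is assumed, we can and do require
$$
2(\kappa_X+\kappa_Y)>\nu_Z/(\nu_Z+1). \tag{9}
$$
By A2, $\mathbb E\{W(s)-W(t)\}^2\le C|s-t|^{\min(\nu_W,1)}$. Kolmogorov's theorem and Fernique's tail bound for Gaussian norms then show that
$$
A_i=\exp\|\log a_i\|_{C^{\kappa_X}},\qquad B_j=\exp\|\log b_j\|_{C^{\kappa_Y}},\qquad\zeta_{ij}=\exp\|\log z_{ij}\|_\infty
$$
have moments of every order, bounded uniformly over the models. We have
$$
A_i^{-1}\le a_i\le A_i,\qquad|a_i(s)-a_i(t)|\le A_i|s-t|^{\kappa_X},
$$
and likewise for $b_j$. Also $c\le\rho\le C$.

### A.2 Stability of the local fit

Let $\mathcal F_h$ be the set of functions $f_{I,k}$ with $|I|=h$ and $0\le k\le2d$. For a signed measure $\sigma$ on $[0,1]^2$, put
$$
|\sigma|_h=h^{-2}\max_{f,f'\in\mathcal F_h}|\sigma(f\otimes f')|.
$$
A function is identified with the measure of which it is the density.

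**Lemma 1** *Suppose that $R_W\in\mathcal H(\nu_W,L)$ and $d\ge\nu_W-1$. Let $w$ be measurable with $c\le w\le C$, and put*
$$
e=h^{\nu_W}+|U_W-g_Ww|_h+|V_W-w|_h.
$$
*If $e$ is below a sufficiently small constant, then $\|\widehat R_{W,h}-R_W\|_\infty\le Ce$.*

**Proof** Fix a square $S$ and write $\Phi=\Phi_S$. By Taylor's theorem there is a vector $\beta$ with $|\beta|\le C$ and $|g_W-\Phi^T\beta|\le Ch^{\nu_W}$ on $S$.

The matrix $h^{-2}\int\Phi\Phi^Tw$ dominates $c$ times the Gram matrix of the monomials on the unit square. It differs by $O(e)$ from $G=h^{-2}\int\Phi\Phi^TdV_W$, so $G^{-1}$ exists and is bounded. Moreover,
$$
h^{-2}\!\int\!\Phi\,dU_W-G\beta=h^{-2}\left\{\int\!\Phi\,d(U_W-g_Ww)+\int\!\Phi\,(g_W-\Phi^T\beta)w-\int\!\Phi\Phi^T\beta\,d(V_W-w)\right\},
$$
and the right side is $O(e)$. Hence the argument of the logarithm in (2) is within $Ce$ of $g_W$. The claim follows because $g_W\ge e^{-L}$. ∎

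### A.3 Averages of the latent processes

Define
$$
S_b=\frac1m\sum_jb_j\otimes b_j,\qquad D_b=\frac1{m(m-1)}\sum_{j\ne k}b_j\otimes b_k,
$$
and define $S_a$ and $D_a$ analogously.

**Lemma 2** *Under A2, $\|S_a-g_XD_a\|_\infty=O_p(n^{-1/2})$. Under A2–A3, $\|S_b-g_YD_b\|_\infty=O_p(m^{-1/2})$.*

**Proof** Independent processes satisfy A3 with $q=1$, so it suffices to prove the second claim. For a centered normal variable $\Lambda$, let $\Psi(\Lambda)=\exp(\Lambda-\mathbb E\Lambda^2/2)-1-\Lambda$. Put
$$
F_1(s)=\frac1m\sum_j\Psi\{Y_j(s)\},\qquad F_2(s,t)=\frac1m\sum_j\Psi\{Y_j(s)+Y_j(t)\}.
$$
With bars denoting averages over days, $\bar b=1+\bar Y+F_1$ and $(S_b/g_Y)(s,t)=1+\bar Y(s)+\bar Y(t)+F_2(s,t)$. The linear terms therefore cancel in
$$
(S_b/g_Y-\bar b\otimes\bar b)(s,t)=F_2(s,t)-F_1(s)-F_1(t)-\{\bar b(s)-1\}\{\bar b(t)-1\}.
$$
Also $D_b-\bar b\otimes\bar b=(\bar b\otimes\bar b-S_b)/(m-1)$, which is uniformly $O_p(m^{-1})$ because $\mathbb EB_j^2\le C$. It remains to show that
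$$
\mathbb E\|\bar Y\|_\infty\le Cm^{-1/4},\qquad\mathbb E\|F_1\|_\infty+\mathbb E\|F_2\|_\infty\le Cm^{-1/2}. \tag{10}
$$

Let $\theta=\min(\nu_Y,1)$. By A3 and Jensen's inequality, $\mathrm{Var}\,\bar Y(t)\le Cm^{-1/q}$. Using $\min(x,y)\le x^{q/2}y^{1-q/2}$, we obtain
$$
\mathrm{Var}\{\bar Y(s)-\bar Y(t)\}\le C\min(m^{-1/q},|s-t|^\theta)\le Cm^{-1/2}|s-t|^{\theta(1-q/2)}.
$$
Since $\bar Y$ is Gaussian, Kolmogorov's theorem gives the first bound in (10).

For the second bound we use the Gaussian Poincaré inequality in $L^r$ (Pisier, 1986, Theorem 2.2). If $\gamma$ is a standard normal vector, $\varphi$ is a smooth vector-valued function and $r\ge2$, then $\|\varphi(\gamma)-\mathbb E\varphi(\gamma)\|_r\le C_r\|\nabla\varphi(\gamma)\|_r$, with $C_r$ free of the dimensions.

Let $F$ be $F_1$ or $F_2$, and fix two arguments $x,y$. Represent the normal variables in $F(x)$ and $F(y)$ as $u_j^T\gamma$ and $v_j^T\gamma$. Then $|u_j|,|v_j|\le C$ and $|u_j-v_j|^2\le C|x-y|^\theta$. Let $\Gamma_{jk}$ be the largest of $|u_j^Tu_k|$, $|u_j^Tv_k|$, $|v_j^Tu_k|$ and $|v_j^Tv_k|$. By A3, $\sum_{j,k}\Gamma_{jk}^q\le Cm$.

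As a function of $\gamma$, $m\{F(x)-F(y)\}$ has mean zero, and so does its gradient. Its Hessian is $\sum_j\mathbf H_j$, where
$$
\mathbf H_j=e^{u_j^T\gamma-|u_j|^2/2}u_ju_j^T-e^{v_j^T\gamma-|v_j|^2/2}v_jv_j^T.
$$
The mean value theorem gives $\|\mathbf H_j\|_r\le C|u_j-v_j|$. Expanding the Frobenius product gives $\|\langle\mathbf H_j,\mathbf H_k\rangle\|_{r/2}\le C\Gamma_{jk}^2$. Two applications of the Poincaré inequality now yield
$$
m^2\|F(x)-F(y)\|_r^2\le C\sum_{j,k}\|\langle\mathbf H_j,\mathbf H_k\rangle\|_{r/2}\le C\sum_{j,k}\min(\Gamma_{jk}^2,|x-y|^\theta)\le Cm|x-y|^{\theta(1-q/2)}.
$$
The same calculation with all $v_j=0$ gives $m^2\|F(x)\|_r^2\le C\sum_{j,k}\Gamma_{jk}^2\le Cm$. Kolmogorov's theorem with large $r$ completes (10). ∎

### A.4 Fluctuations given the account and day effects

Let $p\ge4$ be a large even integer, specified below. For $M>1$, let $\mathcal E$ be the event
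$$
\frac1n\sum_iA_i^{2p}\le M,\qquad\frac1m\sum_jB_j^{2p}\le M.
$$
By Markov's inequality, $P(\mathcal E)\to1$ as $M\to\infty$, uniformly in $n$, $m$ and the model. This needs no condition on the dependence between days.

In this subsection and in Sections B.1–B.2 we condition on a realization of $(X,Y)$ in $\mathcal E$, and constants may depend on $M$. The cells $N_{ij}$ are then independent, and the roles of accounts and days are symmetric. The factorial moments of the Poisson distribution give, for any measurable $H\subset[0,1]$ and $1\le k\le p$,
$$
\mathbb EN_{ij}(H)^k\le C|H|(A_iB_j)^k,\qquad\mathbb EN_{ij}^{[2]}(H\times H)^k\le C|H|^2(A_iB_j)^{2k}. \tag{11}
$$
The second bound holds because $\{x(x-1)\}^k$ is a linear combination of falling factorials of orders $2,\dots,2k$.

After transposing the array if necessary, we will always have $n_W\le n^2$. There are then at most $Cn^{4/\tau}$ triples $(h,f,f')$ with $h\in\mathcal B_W$ and $f,f'\in\mathcal F_h$. Call an event *negligible* if its probability is at most $Cn^{-1-4/\tau}$. A bound that holds for each triple outside a negligible event holds for all triples with probability tending to one.

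The Fuk–Nagaev inequality (Nagaev, 1979, Corollary 1.8) states that independent centered variables $\xi_i$ satisfy
$$
P\Big(\Big|\sum\xi_i\Big|\ge x\Big)\le C_px^{-p}\sum\mathbb E|\xi_i|^p+2\exp\Big(-c_px^2\Big/\sum\mathbb E\xi_i^2\Big).
$$
Suppose that $\sum\mathbb E|\xi_i|^k\le CKu^k$ for $k=2,p$, where $K\ge n^\tau$. Then, for a sufficiently large $C'$,
$$
\Big|\sum\xi_i\Big|\le C'u\sqrt{K\log n} \tag{12}
$$
outside a negligible event, provided that $\tau(p/2-1)\ge1+4/\tau$. We fix $p$ so that this holds and also $p\min(\kappa_X,\kappa_Y)/2\ge1+4/\tau$. The choice does not depend on $M$.

**Lemma 3** *Let $\xi_u$ be finitely many independent nonnegative random measures on a set $H$, with $\sum_u\mathbb E\xi_u(H)^k\le C\mu$ for $k=1,\dots,p$. Let all test functions below be deterministic and bounded by one in absolute value, and let $k\in\{2,p\}$.*

*(a) $\mathbb E|\sum_u(\xi_u-\mathbb E\xi_u)(f_u)|^k\le C(\mu+\mu^{k/2})$.*

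*(b) If $Q=\sum_{u\ne v}\xi_u(f_{uv})\xi_v(f'_{uv})$, then $Q-\mathbb EQ=\sum_uQ_u+Q^\circ$, where the $Q_u$ are independent and centered, and*
$$
\sum_u\mathbb E|Q_u|^k\le C\mu^{k+1},\qquad\mathbb E|Q^\circ|^k\le C(\mu^2+\mu^k),\qquad\mathbb E|Q-\mathbb EQ|^k\le C(\mu^2+\mu^{3k/2}).
$$

**Proof** Put $e_u=\xi_u-\mathbb E\xi_u$, $\chi_u=\xi_u(H)+\mathbb E\xi_u(H)$ and $Q^\circ=\sum_{u\ne v}e_u(f_{uv})e_v(f'_{uv})$.

Expand the $k$th power of $\sum_ue_u(f_u)$ or of $Q^\circ$. A term has mean zero if some index occurs exactly once. Otherwise its mean is at most $\prod_u\mathbb E\chi_u^{k_u}$ in absolute value, where $2\le k_u\le k$ are the multiplicities of the indices present. The terms with a given pattern of coincidences and $r$ distinct indices thus contribute at most $(C\mu)^r$. For the linear sum $1\le r\le k/2$, and for $Q^\circ$ we have $2\le r\le k$. This proves (a) and the bound for $Q^\circ$.

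The remaining part of $Q-\mathbb EQ$ is the sum of
$$
Q_u=e_u\Big(\sum_{v\ne u}\big\{\mathbb E\xi_v(f'_{uv})\,f_{uv}+\mathbb E\xi_v(f_{vu})\,f'_{vu}\big\}\Big).
$$
The test function here is bounded by $C\mu$, which gives the first bound in (b). Part (a) also gives $\mathbb E|\sum_uQ_u|^k\le C(\mu^{k+1}+\mu^{3k/2})$, and the last bound follows. ∎

**Lemma 4** *Let $|H|\le2h$ and $nm^2h^2\ge n^\tau$. Let the deterministic functions $f_{jk},f'_{jk}$ satisfy $|f_{jk}|\le B_k1_H$ and $|f'_{jk}|\le B_j1_H$. Put $T_i=\sum_{j\ne k}N_{ij}(f_{jk})N_{ik}(f'_{jk})$. For any fixed set $\mathcal I$ of accounts, outside a negligible event,*
$$
\frac1{nm^2h^2}\Big|\sum_{i\in\mathcal I}(T_i-\mathbb ET_i)\Big|\le C\sqrt{\frac{\log n}n}\left(\frac1{\sqrt{mh}}+\frac1{mh}\right).
$$

**Proof** Fix $i$, and let $\xi_j$ be the restriction of $B_jN_{ij}/A_i$ to $H$. Then
$$
T_i=A_i^2\sum_{j\ne k}\xi_j(f_{jk}/B_k)\,\xi_k(f'_{jk}/B_j).
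$$
By (11), Lemma 3 applies with $\mu=mh$. Summing over $i$ gives $\sum_i\mathbb E|T_i-\mathbb ET_i|^r\le Cn(\mu^2+\mu^{3r/2})$ for $r=2,p$. Now use (12), with $(K,u)=(n\mu^2,1)$ if $\mu\le1$ and with $(K,u)=(n,\mu^{3/2})$ otherwise. ∎

## Appendix B: Proofs of Theorem 1 and the Corollaries

Both $h^{\nu_W}$ and $s_W(h)$ tend to zero uniformly on $\mathcal B_W$. By Lemma 1, (8) follows if for each $M$ we find a weight $w$, lying between two positive constants with probability tending to one, such that
$$
\max_{h\in\mathcal B_W}\frac{|U_W-g_Ww|_h+|V_W-w|_h}{s_W(h)}=O_p(1)\quad\text{on }\mathcal E. \tag{13}
$$

### B.1 The account and day levels

The conditional means have densities
$$
\mathbb EU_X=(\rho\otimes\rho)S_aD_b,\qquad w:=\mathbb EV_X=(\rho\otimes\rho)D_aD_b.
$$
The average of $B_jB_k$ over $j\ne k$ is at most $M$. By Jensen's inequality, $M^{-1}\le D_b\le M$, and the same holds for $D_a$. Hence $c\le w\le C$.

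Fix $h\in\mathcal B_X$ and $f,f'\in\mathcal F_h$, and let $H$ be the union of their two intervals. Lemma 4 bounds $h^{-2}|(U_X-\mathbb EU_X)(f\otimes f')|$ by $Cs_X(h)$ outside a negligible event.

For $V_X$, apply Lemma 3(b) to all $nm$ cells, with zero test functions for pairs of cells in a common row or column. By (11) we may take $\mu=nmh$, which is at least $n^{1/2}$ on $\mathcal B_X$. Inequality (12) with $K=u=\mu$ bounds the linear part by $C\mu^{3/2}\sqrt{\log n}$. The event $\{|Q^\circ|>\mu^{3/2}\}$ has probability at most $C\mu^{-p/2}\le Cn^{-p/4}$, so it is negligible. Dividing by $n(n-1)m(m-1)h^2\asymp\mu^2$ again gives the bound $Cs_X(h)$.

Thus, with conditional probability tending to one, every $h\in\mathcal B_X$ satisfies
$$
|U_X-g_Xw|_h+|V_X-w|_h\le Cs_X(h)+C\|S_a-g_XD_a\|_\infty.
$$
Unconditionally, the last term is $O_p(n^{-1/2})$ by Lemma 2, and it does not depend on $h$. This proves (13) for $W=X$. Transposing the array and using the second part of Lemma 2 proves it for $W=Y$.

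### B.2 The account-day level

By symmetry, take $n\ge m$. Every $h\in\mathcal B_Z$ satisfies $n^2h^2\ge nmh^2\ge n^\tau$. In particular $\delta/h\to0$, so the partition of width $\delta$ refines that of width $h$.

*Step 1: bounds for the pilots.* The set $\mathcal J=\{j:B_j\le2M\}$ contains at least $m/2$ days. We claim that, with probability tending to one, for $l=1,2$ and all $t$,
$$
\widehat\pi_j^{(l)}(t)\le CB_j\ \text{ for all }j,\qquad\widehat\pi_j^{(l)}(t)\ge c\ \text{ for }j\in\mathcal J. \tag{14}
$$
Each variable $n_0^{-1}\sum_{i\in\mathcal I_l}A_i\zeta_{ij}$ has bounded mean and a fourth central moment of at most $Cn^{-2}$. There are $2m\le2n$ of them, so all are bounded by a constant with probability at least $1-C/n$.

On that event and given $Z$, the count $n_0\delta\,\widehat\pi_j^{(l)}(t)$ is Poisson with mean between $cn_0\delta/B_j$ and $Cn_0\delta B_j$. The lower bound uses Jensen's inequality. Since $n_0\delta\ge c\log^2n$, Chernoff's bounds show that each inequality in (14) fails with probability at most $\exp(-c\log^2n)$. A union bound over at most $2n^2$ counts proves the claim.

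Define
$$
w=\frac1{n_0m(m-1)}\sum_{i\in\mathcal I_0}\sum_{j\ne k}\big(\rho a_ib_j\widehat\pi_k^{(1)}\big)\otimes\big(\rho a_ib_j\widehat\pi_k^{(2)}\big),
$$
$$
w'=\frac1{n_0m(m-1)}\sum_{i\in\mathcal I_0}\sum_{j\ne k}\big(\rho a_ib_j\widehat\pi_k^{(1)}\big)\otimes\big(\rho a_ib_k\widehat\pi_j^{(2)}\big).
$$
Under (14) we have $w\le C$. For a lower bound, keep only $k\in\mathcal J$. By Jensen's inequality, $n_0^{-1}\sum_{i\in\mathcal I_0}A_i^{-2}$ and $(m-1)^{-1}\sum_{j\ne k}B_j^{-2}$ are bounded away from zero. Hence $w\ge c$.

*Step 2: fluctuations given the pilots.* In this step only, condition also on pilots satisfying (14). They are independent of the accounts in $\mathcal I_0$. The conditional means of $U_Z$ and $V_Z$ are $g_Zw$ and $w'$.

Let $f,f'$ and $H$ be as in B.1. The quantity $n_0m\,U_Z(f\otimes f')$ is a sum of independent variables indexed by the cells $(i,j)$, each lying between $0$ and $CN_{ij}^{[2]}(H\times H)$. By (11), we may apply (12) with $K=nmh^2$ and $u=1$.

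For $V_Z$, apply Lemma 4 with $f_{jk}=f\widehat\pi_k^{(1)}/C$ and $f'_{jk}=f'\widehat\pi_j^{(2)}/C$. Both $(mh)^{-1/2}$ and $(mh)^{-1}$ are at most $m^{-1/2}h^{-1}$. Consequently, with probability tending to one,
$$
|U_Z-g_Zw|_h+|V_Z-w'|_h\le C\sqrt{\frac{\log n}{nmh^2}}\le Cs_Z(h)\quad\text{for all }h\in\mathcal B_Z. \tag{15}
$$

*Step 3: the determinant identity.* It remains to bound $|w-w'|_h$, where the pilots are again random. For $f_1,f_2\in\mathcal F_h$, put
$$
\Delta^{(l)}_{ijk}=h^{-1}\int f_l\,\rho\,a_i\big(b_j\widehat\pi_k^{(l)}-b_k\widehat\pi_j^{(l)}\big).
$$
Expanding the products, and interchanging $j$ and $k$ in two of the four resulting sums, gives
$$
h^{-2}(w-w')(f_1\otimes f_2)=\frac1{2n_0m(m-1)}\sum_{i\in\mathcal I_0}\sum_{j,k}\Delta^{(1)}_{ijk}\Delta^{(2)}_{ijk}. \tag{16}
$$

Let $\bar a_l=n_0^{-1}\sum_{i\in\mathcal I_l}a_i$, whose $C^{\kappa_X}$ norm is bounded on $\mathcal E$. Then $\mathbb E\widehat\pi_k^{(l)}(s)=\delta^{-1}\int_{J(s)}\rho\bar a_lb_k$. Write $F=f_la_i$. Since $b_j(s)b_k(u)-b_k(s)b_j(u)$ is antisymmetric in $(s,u)$, the mean of $\Delta^{(l)}_{ijk}$ is
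$$
\bar\Delta^{(l)}_{ijk}=\frac1{2h\delta}\sum_J\iint_{J\times J}\rho(s)\rho(u)\{F(s)\bar a_l(u)-F(u)\bar a_l(s)\}\{b_j(s)b_k(u)-b_k(s)b_j(u)\}\,ds\,du.
$$
The sum runs over the $h/\delta$ fine intervals in the interval of $f_l$. The first brace is at most $CA_i(\delta^{\kappa_X}+\delta/h)$ in absolute value, and the second is at most $2B_jB_k\delta^{\kappa_Y}$. Therefore
$$
|\bar\Delta^{(l)}_{ijk}|\le CA_iB_jB_k\,\omega,\qquad\omega=\delta^{\kappa_Y}(\delta^{\kappa_X}+\delta/h). \tag{17}
$$
No continuity of $\rho$ was used.

Next, $\Delta^{(l)}_{ijk}-\bar\Delta^{(l)}_{ijk}=\varepsilon^{(l)}_{ijk}-\varepsilon^{(l)}_{ikj}$, where
$$
\varepsilon^{(l)}_{ijk}=\frac1{n_0h}\sum_{i'\in\mathcal I_l}(N_{i'k}-\mathbb EN_{i'k})(\varphi),\qquad\varphi(u)=\delta^{-1}\int_{J(u)}f_l\,\rho\,a_ib_j.
$$
The function $\varphi$ is bounded by $CA_iB_j$ and supported on an interval of length $h$. Apply Lemma 3(a) to the measures $N_{i'k}/B_k$ on that interval, with $\mu=nh\ge1$. This gives
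$$
\|\varepsilon^{(l)}_{ijk}\|_p\le CA_iB_jB_k(nh)^{-1/2}. \tag{18}
$$

*Step 4: summation.* By antisymmetry in $(j,k)$, the right side of (16) equals
$$
\frac1{2n_0m(m-1)}\sum_{i,j,k}\bar\Delta^{(1)}_{ijk}\bar\Delta^{(2)}_{ijk}+\sum_k\chi_k+\sum_k\chi'_k, \tag{19}
$$
where
$$
\chi_k=\frac{\sum_{i,j}\varepsilon^{(1)}_{ijk}\Delta^{(2)}_{ijk}}{n_0m(m-1)},\qquad\chi'_k=\frac{\sum_{i,j}\bar\Delta^{(1)}_{ijk}\varepsilon^{(2)}_{ijk}}{n_0m(m-1)}.
$$

By (17), the first term of (19) is at most $C\{\delta^{2(\kappa_X+\kappa_Y)}+(\delta/h)^2\}$ in absolute value. Using (9) and $n^2\ge nm$,
$$
\delta^{2(\kappa_X+\kappa_Y)}\le n^{-\nu_Z/(\nu_Z+1)}\le(nm)^{-\nu_Z/(2\nu_Z+2)}\le h^{\nu_Z}+(nmh^2)^{-1/2}.
$$
The last step follows by comparing $h$ with $(nm)^{-1/(2\nu_Z+2)}$. Since $nh\ge n^{\tau/2}$, we also have
$$
(\delta/h)^2\le\frac{4\log^4n}{(nh)^2}\le\frac1{nh}\le(nmh^2)^{-1/2}.
$$

For the other two terms, note that $\varepsilon^{(l)}_{ijk}$ depends only on the events of day $k$ from the accounts in $\mathcal I_l$. Hence the $\chi'_k$ are independent and centered, and so are the $\chi_k$ given the accounts in $\mathcal I_2$. By (17), (18) and the independence of the two pilot samples,
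$$
\|\chi_k\|_p+\|\chi'_k\|_p\le Cm^{-1}B_k^2(nh)^{-1/2}\{\omega+(nh)^{-1/2}\}.
$$
The Burkholder and Minkowski inequalities give $\|\sum\chi_k\|_p^2\le C\sum\|\chi_k\|_p^2$, and likewise for $\chi'_k$. Since $\omega\le2\delta^{\kappa_Y}$,
$$
\Big\|\sum_k(\chi_k+\chi'_k)\Big\|_p\le C(nmh^2)^{-1/2}(\omega+n^{-1/2})\le C(nmh^2)^{-1/2}n^{-\kappa_Y/2}.
$$
By Markov's inequality and the choice of $p$, this sum is at most $(nmh^2)^{-1/2}$ in absolute value outside a negligible event.

We conclude that $|w-w'|_h\le C\{h^{\nu_Z}+s_Z(h)\}$ for all $h\in\mathcal B_Z$, with probability tending to one. Together with (15), this gives (13) with $h^{\nu_Z}+s_Z(h)$ in the denominator. That form serves equally well in Lemma 1, and (8) follows for $W=Z$.

### B.3 Choice of bandwidth

Write $\nu=\nu_W$ and
$$
h_0=n_W^{-\frac1{2\nu}},\qquad h_1=\Big(\frac{\log n_W}{n_Wm_W}\Big)^{\frac1{2\nu+1}},\qquad h_2=\Big(\frac{\log n_W}{n_Wm_W^2}\Big)^{\frac1{2\nu+2}}. \tag{20}
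$$
Then $r_W=h_0^\nu+h_1^\nu+h_2^\nu$ and $h_W\asymp\max_kh_k$. The three terms of $s_W$ are nonincreasing powers of $h$, and they equal $h_0^\nu,h_1^\nu,h_2^\nu$ at $h_0,h_1,h_2$, respectively. Hence
$$
s_W(h_W)\asymp h_W^\nu\asymp r_W. \tag{21}
$$
Moreover,
$$
cn_W^{-1/(2\nu)}\le h_W\le C(\log n_W/n_W)^{1/(2\nu+2)},\qquad n_Wm_W^2h_W^2\ge cn_W^{\nu/(\nu+1)}.
$$
By the restriction on $\tau$, $h_W\in\mathcal B_W$ for large $n_W$. The rates follow from (8) and (21). For $W=Z$ we have $m_Z=1$, so the last term of (7) dominates. This completes the proof of Theorem 1. ∎

### B.4 Proofs of the corollaries

For Corollary 1, work on the event that the maximum in (8) is at most $C$. By (21) and monotonicity, the error at every $h'\le h_W$ in $\mathcal B_W$ is at most $C's_W(h')$. Once $\ell\ge2C'$, the bandwidth $h_W$ satisfies (6), so $\widehat h_W\ge h_W$. Taking $h'=h_W$ in (6) then bounds the error at $\widehat h_W$ by $(\ell+C')s_W(h_W)$. ∎

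For Corollary 2, let $e=\|\widehat R_{W,h_W}-R_W\|_\infty$, which also bounds the operator norm of the symmetrized error. Weyl's inequality gives $|\widehat\eta_k-\eta_k|\le e$. If $\eta_k$ is simple, the Davis–Kahan inequality gives $\|\widehat\phi_k-\phi_k\|_{L^2}\le Ce$, with $C$ depending on the spectral gap. The eigenvalue equations give $\|\phi_k\|_\infty\le L/\eta_k$ and
$$
\|\widehat\eta_k\widehat\phi_k-\eta_k\phi_k\|_\infty\le e+L\|\widehat\phi_k-\phi_k\|_{L^2}.
$$
The claim follows because $\widehat\eta_k\to\eta_k>0$ in probability. ∎

## Appendix C: Proof of Theorem 2

We use two standard testing bounds (Tsybakov, 2009, Sections 2.4 and 2.6). The largest error probability of any test is bounded below by a positive universal constant in either of these cases:

- there are two hypotheses with Kullback–Leibler divergence at most one;
- there are hypotheses $P_0,\dots,P_K$, $K\ge2$, with $\mathrm{KL}(P_k\|P_0)\le(\log K)/10$ for all $k$.

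If the corresponding covariances are pairwise separated in the supremum norm, half their separation is a lower bound for estimation.

In $\mathcal P_W^0$, the superpositions of the $m_W$ cells sharing a copy of $W$ are sufficient. We therefore observe $n_W$ independent Cox processes with intensity $m_We^{W(t)}$. In Cases 1–3, write $n,m,\nu$ for $n_W,m_W,\nu_W$. By (20), it suffices to prove lower bounds of order $h_0^\nu$, of order $h_1^\nu$, and of order $h_2^\nu$ when $h_2\ge h_1$.

Let $\psi\ge0$ be infinitely differentiable, with compact support in $(0,1)$ and maximum one. For $h\in\{h_1,h_2\}$, put $\psi_k(t)=\psi(t/h-k)$ for $0\le k\le K=\lfloor1/h\rfloor-1$. Then $\log K\ge c\log n$. Let $\xi,\xi_0,\xi_1,\dots$ be independent standard normal variables, and let $c_0\in(0,1)$ be small. All covariances in the three cases belong to $\mathcal H(\nu,1)$ for small $c_0$, because sums of disjointly supported smooth bumps of width $h$ and height $h^\nu$ have bounded Hölder norm.

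*Case 1: the term $h_0^\nu$.* Compare the constant processes $W=c_0\xi$ and $W=c_0(1+n^{-1/2})\xi$. Their covariances differ by at least $2c_0^2n^{-1/2}$. Even if the latent variables were observed, the divergence would be at most one, since $\mathrm{KL}\{N(0,(1+x)^2)\|N(0,1)\}\le x^2$ for $x\ge0$.

*Case 2: the term $h_1^\nu$.* With $h=h_1$, take $W^{(0)}=c_0\xi$ and $W^{(k)}=c_0\xi(1+h^\nu\psi_k)$ for $1\le k\le K$. The covariances are pairwise separated by at least $2c_0^2h^\nu$.

The divergence between Poisson processes with intensities $me^f$ and $me^{f'}$ is at most $\frac m2\int e^{\max(f,f')}(f-f')^2$. Revealing $\xi$ for each replicate can only increase the divergence, so
$$
\mathrm{KL}(P_k\|P_0)\le c_0^2\,nmh^{2\nu+1}\,\mathbb E(\xi^2e^{2|\xi|})\le Cc_0^2\log n.
$$
This is at most $(\log K)/10$ for small $c_0$.

*Case 3: the term $h_2^\nu$.* Let $h=h_2\ge h_1$. The identity $h_1^{2\nu+1}=mh_2^{2\nu+2}$ shows that $mh\le1$. Put $\sigma=c_0h^{\nu/2}$ and
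$$
W^{(0)}=\sigma\sum_{l=0}^K\xi_l\psi_l.
$$
For $k\ge1$, obtain $W^{(k)}$ by replacing $\xi_k$ with $\xi_0$. This adds $\sigma^2(\psi_0\otimes\psi_k+\psi_k\otimes\psi_0)$ to the covariance, so the covariances are pairwise separated by $\sigma^2$.

Now replace each $\xi_l$ by $\xi_l1\{|\sigma\xi_l|\le1\}$. The law of the whole sample changes in total variation by at most $2n(K+1)\exp\{-1/(2\sigma^2)\}$. This tends to zero because $n\le h^{-C}$. It therefore suffices to prove the testing bound for the truncated laws.

Let $\mathbb Q$ be the law of a homogeneous Poisson process $N$ of rate $m$. Given $\xi_l=x$, the likelihood ratio with respect to $\mathbb Q$ on $[lh,(l+1)h)$ is
$$
\mathcal L_l(x)=\exp\Big\{\sigma xN(\psi_l)-m\int(e^{\sigma x\psi_l}-1)\Big\}.
$$
Let $\bar{\mathcal L}_l$ and $v_l$ be its mean and variance over the truncated variable $\xi$, with $N$ held fixed. That variable has mean zero, so Jensen's inequality gives $\bar{\mathcal L}_l\ge e^{-(e-1)mh}\ge e^{-2}$. Furthermore,
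$$
\mathbb E_{\mathbb Q}v_l\le\mathbb E_\xi\mathbb E_{\mathbb Q}\{\mathcal L_l(\xi)-1\}^2=\mathbb E_\xi\exp\Big\{m\int(e^{\sigma\xi\psi_l}-1)^2\Big\}-1\le Cmh\sigma^2.
$$

For one replicate, the density under hypothesis $0$ is $\prod_l\bar{\mathcal L}_l$. The density under hypothesis $k$ differs from it by
$$
\mathrm{Cov}_\xi\{\mathcal L_0(\xi),\mathcal L_k(\xi)\}\prod_{l\ne0,k}\bar{\mathcal L}_l.
$$
Disjoint intervals are independent under $\mathbb Q$. By the Cauchy–Schwarz inequality, the $\chi^2$ divergence for one replicate is therefore at most
$$
e^4\,\mathbb E_{\mathbb Q}v_0\;\mathbb E_{\mathbb Q}v_k\le Cm^2h^2\sigma^4.
$$
For $n$ replicates the Kullback–Leibler divergence is at most $Cc_0^4nm^2h^{2\nu+2}=Cc_0^4\log n$. This is below $(\log K)/10$ for small $c_0$, which proves the first assertion.

*The case $q>2$.* Return to the original meaning of $m$. Take $\lambda_0=1$, $X=Z=0$ and $Y_j(t)=\sqrt v\,\xi$ for all $j$ and $t$, where $v$ is either $m^{-1/q}$ or $m^{-1/q}/2$. Both models satisfy A1 and A2, and the left side of A3 equals $mv^q\le1$. The data depend on $v$ only through one $N(0,v)$ variable, so the divergence between the two models is less than one. Their covariances differ by $m^{-1/q}/2$, and the two-point bound applies. ∎
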